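# Inversion Has a Limit: A Golden-Ratio Threshold for Exact Freon on the Isotropic Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Freon` optimizer of Shumaylov et al. replaces a gradient $G$ by a normalized multiple of $(GG^\top)^{-c}G$. It equals `Muon` at $c=1/2$ and inverts the spectrum for $c>1/2$. We determine how far this inversion can go on the loss $\frac12\|X\|_F^2$. We study exact, momentum-free updates with $1/2<c<1$, a random initial point, and prescribed learning rates that are nonincreasing and nonsummable. Let $r\ge2$ be the smaller matrix dimension and
$$c_r=\tfrac14\Big(1+\sqrt{5+\tfrac4{r-1}}\Big).$$
First, if $c>c_r$, the iterates diverge to infinity, with probability tending to one as the initial learning rate tends to zero. Second, this threshold is exact: if $c\le c_r$, small learning rates reach any fixed accuracy with high probability. As $r$ grows, $c_r$ decreases to half the golden ratio, $0.809\ldots$. For every $r\ge2$, this limit is the exact exponent above which loss spikes survive as the steps vanish. Third, for every $c\in(1/2,1)$ and $r\ge3$, the same divergence occurs on some smooth convex function.

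## 1 Introduction

`Muon` (Jordan et al., 2024) keeps the singular vectors of the gradient and sets its singular values to one. Shumaylov et al. (2026) found that language models train about as well when these values are random, or are a negative power of the original ones. Their family `Freon` covers negative powers through an exponent $c\in(1/2,1]$. Wu et al. (2026) study a related family in which the exponent changes during training.

The convergence theorem of Shumaylov et al. does not reach the inverted regime (Section 2.1). One might expect this to be a technical gap, since every `Freon` direction is a descent direction. Is a small, decaying learning rate enough to make an inverted spectrum converge?

We show that it is not, and we locate the boundary exactly on the simplest matrix loss. All results concern exact updates without momentum, with $1/2<c<1$, random initialization and small nonincreasing learning rates.

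1. **Divergence at condition number one.** For $c>c_r$, with high probability, `Freon` moves away from the minimizer of $\frac12\|X\|_F^2$ almost linearly in the sum of its learning rates (Theorem 2.1).

2. **Two exact thresholds.** For $c\le c_r$ and nonsummable learning rates, it reaches any fixed accuracy on this loss with high probability (Theorem 2.2). It does so monotonically in spectral norm if $c\le\varphi/2$, where $\varphi=(1+\sqrt5)/2$. Above $\varphi/2$, spikes of every size keep a positive probability as the steps vanish (Theorem 2.3).

3. **Every inversion fails on some smooth convex loss.** For $r\ge3$ and each $c\in(1/2,1)$, divergence occurs on a squared Schatten norm. Exponents $c\in[0,1/2]$, and random spectra bounded away from zero and infinity, converge on the same loss under vanishing nonsummable learning rates (Corollary 2.5).

**Earlier work.** Gonon et al. (2026) show that constant-step `Muon` stalls on the isotropic quadratic, and Jawanpuria et al. (2026) extend this nonconvergence to all strongly convex quadratics of the form $\frac12\operatorname{tr}(X^\top HX)$. Decaying the step removes that obstruction. Other counterexamples use a nonsmooth loss (Parshakova et al., 2026) or shuffled finite sums (Huang et al., 2026). Ours has exact gradients, a quadratic loss and arbitrarily small decaying steps, and its iterates escape to infinity.

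The mechanism has precedents in ergodic theory. Each singular value follows a relative of Boole's map $x\mapsto x-1/x$ (Adler and Weiss, 1973). For a single autonomous map with a singularity and neutral fixed points, Coates et al. (2022, Theorem B) show that the invariant measure is finite exactly when the product of the two orders is below one. Our golden ratio is the counterpart of that condition. The dependence on $r$ mirrors the intersection criterion for independent stable regenerative sets (Hawkes, 1977). Random behaviour in deterministic descent and in non-Lipschitz flows appears in Kong and Tao (2020) and Drivas et al. (2020).

These results do not apply here, because the normalization couples the singular values and the schedule changes the map at every step. Our main technical contribution is to control both effects over an infinite horizon. The strategy of combining distortion bounds with martingale test functions is borrowed from averaging theory (Dolgopyat, 2005).

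## 2 Background and Main Results

### 2.1 Limitations of the Existing Guarantee

Let $G=U\operatorname{diag}(\sigma)V^\top\in\mathbb R^{d_1\times d_2}$ and $r=\min(d_1,d_2)\ge2$. For $c<1$, the `Freon` direction with the mean Schatten normalization of Shumaylov et al. (2026, Section 2.4) is
$$D_c(G)=U\operatorname{diag}\big((\sigma_i/\bar\sigma)^{1-2c}\big)V^\top,\qquad \bar\sigma=\Big(\frac1r\sum_i\sigma_i^{2-2c}\Big)^{1/(2-2c)}.$$
Zero singular values are mapped to zero.

Their Theorem 2.3 needs a positive lower bound on the cosine between $G$ and the direction, uniformly in $\sigma$. For $c>1/2$, this cosine tends to zero along $\sigma=(1,\dots,1,\epsilon)$ as $\epsilon\to0$. The theorem therefore gives no guarantee for exact inverted updates.

We study the iteration
$$X_{k+1}=X_k-\eta_kD_c(\nabla f(X_k)),\qquad \tau_k=\sum_{j<k}\eta_j. \tag{1}$$
An *$h$-schedule* is a deterministic sequence $h\ge\eta_0\ge\eta_1\ge\dots>0$. Our losses are
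$$f_p(X)=\tfrac12\|X\|_p^2,\qquad 2\le p<\infty,$$
where $\|\cdot\|_p$ is the Schatten norm. They are convex with Lipschitz gradient (Ball et al., 1994). The spectral norm is $\|\cdot\|_\infty$.

**Standing assumptions.** In Theorems 2.1–2.3, $f=f_p$, $1/2<c<1$, and
$$a:=(2c-1)(p-1)<1.$$
The last condition is automatic for $p=2$. The initial point $X_0$ has a fixed law with a density, and there is no other randomness. Limits as $h\to0$ are uniform over the schedules considered.

### 2.2 Divergence

**Theorem 2.1 (Divergence of Freon).** *Suppose $a(1+a)>r/(r-1)$, and let $\kappa\in(0,1)$. For every $h$-schedule, with probability tending to one as $h\to0$,*
$$h^{\kappa}(1+\tau_k)^{1-\kappa}\le\|X_k\|_\infty\le h^{-\kappa}(1+\tau_k)^{1+\kappa}\qquad\text{for all }k\ge0.$$
*On this event, $f(X_k)\to\infty$ if $\sum_k\eta_k=\infty$.*

### 2.3 Sharpness

**Theorem 2.2 (The Threshold Is Exact).** *Suppose $a(1+a)\le r/(r-1)$. For every $\varepsilon>0$ there are $\tau_*<\infty$ and $h>0$ with the following property. For every $h$-schedule with $\sum_k\eta_k=\infty$, with probability at least $1-\varepsilon$, some iterate with $\tau_k\le\tau_*$ satisfies $\|X_k\|_\infty\le\varepsilon$.*

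**Theorem 2.3 (The Golden Ratio).** *Consider $h$-schedules with $\sum_k\eta_k=\infty$.*

*(a) Suppose $a(1+a)\le1$, and fix $\varepsilon>0$. With probability tending to one as $h\to0$,*
$$\|X_{k+1}\|_\infty\le\|X_k\|_\infty-r^{-(2c-1)/(2-2c)}\eta_k$$
*for every $k$ before the first time that $\|X_k\|_\infty\le\varepsilon$.*

*(b) Suppose $a(1+a)>1$ and the density of $X_0$ is positive, as for Gaussian initialization. Fix $L>1$. The probability that $\|X_k\|_\infty\ge L\|X_0\|_\infty$ for some $k$ with $\tau_k\le2$ stays bounded away from zero as $h\to0$.*

**Note 2.4.** For $p=2$ we have $a(1+a)=2c(2c-1)$, which gives the following picture for small nonsummable learning rates.

| Exponent | Behaviour on the isotropic quadratic |
|---|---|
| $1/2<c\le\varphi/2$ | Descends monotonically to any fixed accuracy |
| $\varphi/2<c\le c_r$, $c<1$ | Reaches any fixed accuracy, but spikes of any size can occur |
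| $c_r<c<1$ | Diverges to infinity |

Here $c_2=1$, $c_3\approx0.911$, $c_{10}=5/6$ and $c_{768}\approx0.8093$, while $\varphi/2\approx0.8090$.

### 2.4 Smooth Convex Functions

**Corollary 2.5 (Muon Is the Endpoint).** *Let $r\ge3$ and $c\in[0,1)$. The following property holds if and only if $c\le1/2$: for every convex $f$ with Lipschitz gradient and bounded sublevel sets, every $X_0$, and every schedule with $\eta_k\downarrow0$ and $\sum_k\eta_k=\infty$, iteration (1) satisfies $f(X_k)\to\min f$. For $c>1/2$, Theorem 2.1 applies to $f_p$ with $p=\max\{2,\,1+0.9/(2c-1)\}$.*

**Note 2.6.** The positive half is the standard descent argument. It also covers any spectrum, random or not, that stays in a fixed compact subset of $(0,\infty)$.

The proofs of these results are in Appendix D.

## 3 Why the Iterates Escape

### 3.1 Heights and Jumps

On $f_p$, iteration (1) preserves singular vectors. Put $q=(2-2c)(p-1)$ and $\mu(x)=(\frac1r\sum_i|x_i|^q)^{1/q}$, so that $r^{-1/q}\|x\|_\infty\le\mu(x)\le\|x\|_\infty$. The signed singular values obey
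$$x_{k+1,i}=x_{k,i}-\theta_k\operatorname{sgn}(x_{k,i})|x_{k,i}|^{-a},\qquad\theta_k=\eta_k\mu(x_k)^a. \tag{2}$$

Fix a coordinate and drop its index. Define its *height* $u_k=|x_k|^{1+a}$, and put $t_k=\theta_k/u_k$ and $s_k=\theta_k^{1/(1+a)}$. Then $x_{k+1}=(1-t_k)x_k$.

Step $k$ is a *descent* if $t_k\le1$, in which case
$$\theta_k\le u_k-u_{k+1}\le(1+a)\theta_k. \tag{3}$$
Otherwise it is a *crossing*, with *jump* $J_k=u_{k+1}$. We set $J_k=0$ at descents.

The following heuristic guides the proof. All heights fall at about the same speed. A coordinate that lands at $zs_k$, with $z$ small, jumps to height about $\theta_k|z|^{-1/\alpha}$, where
$$\alpha=\frac1{a(1+a)}>\frac12.$$
If $z$ is spread evenly near zero, the return time to zero has tail exponent $\alpha$. For $\alpha<1$, a coordinate is then near zero at time $y$ with probability of order $y^{\alpha-1}$, where time is measured by $\sum\theta_k$. A small loss requires all $r$ coordinates to be near zero together. For independent coordinates, this eventually stops happening when $r(1-\alpha)>1$, that is, when $a(1+a)>r/(r-1)$.

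### 3.2 Clipping the Normalization

After a random ordering and choice of signs, $x_0$ has a density on $\mathbb R^r$. By absolute continuity, it suffices to prove the theorems when the coordinates of $x_0$ are independent Cauchy variables, with any fixed locations and scales. Theorem 2.3(b) uses absolute continuity in the opposite direction, which is why it assumes a positive density.

For a small $\kappa>0$ and a horizon $K$, put
$$T_k=1+\tau_k,\quad\Lambda_k=(T_k/h)^\kappa,\quad\delta_k=\eta_k/T_k,\qquad T=T_K,\quad\Lambda=\Lambda_K,\quad\omega=h/T.$$
The sequence $\delta_k$ is nonincreasing. Also $\delta_k\le\Lambda_k^{-1/\kappa}$ and $\omega=\Lambda^{-1/\kappa}$.

We use one of two windows $[\rho_k,R_k]$:

- the *moving window* $[T_k/\Lambda_k,\,T_k\Lambda_k]$;
- a *fixed window* $[\rho,R]$ with $R\ge16\rho$, used only when $T$ stays bounded as $h\to0$.

For small $h$, the second is contained in the first.

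The *clipped orbit* follows (2) with $\theta_k=\eta_km_k^a$. Here $\log m_k$ is a smooth function of $\log\mu(x_k)$, with first derivative in $[0,1]$ and second derivative bounded by an absolute constant. We require $m_k=\mu$ for $\mu\in[2\rho_k,R_k/2]$, and that $m_k$ is constant on each side outside $[\rho_k,R_k]$. Thus $m_k\in[\rho_k,R_k]$, and $m_k$ is within a factor $2$ of the projection of $\mu$ onto the window.

The clipped and true orbits agree up to and including the first time that $\mu(x_k)\notin[2\rho_k,R_k/2]$. All estimates below concern the clipped orbit.

**Conventions.** Constants $C$ may depend on $a,q,r,\kappa$ and the initial law. For a fixed window they may also depend on $\rho$, $R$ and the bound on $T$. They never depend on $h$, $K$ or the schedule. We write $\Lambda^{O(1)}$ for a bound $C\Lambda^B$ with $B$ depending only on $a,q,r$. Finitely many exponents occur. We choose $\kappa$ after them, so that the positive powers of $\omega$ that occur beat these powers of $\Lambda$, and likewise for $\delta_k$ and $\Lambda_k$. We then take $h$ small.

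Put $\Theta=2TR_K^a\ge2\sum_{k<K}\theta_k$. By (3), consecutive crossings $n<n'$ satisfy $J_n\le2\sum_{n<j\le n'}\theta_j$. Hence
$$\text{a coordinate's jumps before time }K\text{, except the last, sum to at most }\Theta. \tag{4}$$

### 3.3 Three Estimates

The following estimates replace the independence assumed in the heuristic. They are proved in Appendix C.

**Proposition 3.1 (Jump Law).** *For a given coordinate, let $\mathcal N(\ell)$ be the expected number of $k<K$ with $J_k\ge\ell$. There is $Z\in[0,(2\Theta)^\alpha]$ such that, as $h\to0$, uniformly for $\ell\ge\omega^{1/2}\Theta$,*
$$\mathcal N(\ell)=(2+o(1))Z\ell^{-\alpha}.$$

**Proposition 3.2 (No Sticking at Zero).** *Let $\alpha<1$ and fix $b\ge1$. If $\kappa$ is small enough in terms of $b$, every coordinate satisfies*
$$\mathbb E\sum_{k<K}\eta_k\min(1,t_k)\le C_bT\Lambda^{-b}.$$

In the next statement, $u_k$ is the vector of heights and $\partial=\sum_i\partial/\partial u_i$. The weights are either $M_k=1$ or, for a fixed window, $M_k=\prod_{j<k}\min(1,m_j/(8\rho))$.

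**Proposition 3.3 (Approximate Dynkin Formula).** *Let $\alpha<1$ and $H\ge T^{1+a}\Lambda^{-2}$. Let $W_k$ be deterministic $C^2$ functions on $[0,\infty)^r$ with $|\nabla^dW_k|\le CH^{-d}$ for $d=0,1,2$. Suppose that*
$$\int_0^\infty\big(W_k(u+\ell\mathbf e_i)-W_k(u)\big)\ell^{-1-\alpha}\,d\ell=0\quad\text{whenever }u_i=0. \tag{5}$$
*Then*
$$\sum_{k<K}\Big|\mathbb E\,M_k\big[W_k(u_{k+1})-W_k(u_k)+(1+a)\theta_k\,\partial W_k(u_k)\big]\Big|\le C/\Lambda.$$

## 4 Conclusion

An inverted spectrum gives a large kick to any singular value that passes close to zero. On the isotropic quadratic, small steps suppress these kicks exactly up to $c=\varphi/2$. For $c_r<c<1$, the kicks prevent the singular values from becoming small together, and exact `Freon` diverges. Appendix A lists the limitations of this model. They suggest a practical question: how much of the stability of inverted spectra in training comes from computing them inexactly?

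## Appendix A: Limitations

1. **Exact updates.** We omit momentum, gradient noise and weight decay. A fixed number of rational iterations caps the kicks, so our theorems do not contradict the experiments of Shumaylov et al.
2. **Step sizes.** We treat prescribed nonincreasing schedules with a small first step. We do not treat warm-up, line search, or the extra factor $\langle G,D\rangle$ in their Theorem 2.3.
3. **The endpoint.** At $c=1$ the normalization is a geometric mean, and our weak-coupling estimate (6) fails.
4. **Positive results.** Theorems 2.2 and 2.3(a) concern reaching a fixed accuracy on $f_p$. They do not assert convergence of the whole sequence.

## Appendix B: Regularity of the Clipped Orbit

For one coordinate and $j\le n$, define
$$\lambda_j=\frac{1-t_j}{1+at_j},\qquad\pi_j=1-\lambda_j=\frac{(1+a)\theta_j}{u_j+a\theta_j},\qquad P_{j,n}=|\lambda_j\cdots\lambda_{n-1}|\,\pi_n.$$
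Then $\pi_j$ is comparable to $\min(1,t_j)$, and $\pi_j\ge\max(1,|\lambda_j|)$ at a crossing. For $j\le l\le n$ we have $P_{j,n}=P_{j,l}P_{l,n}/\pi_l$. We write $\pi_{j,i}$ and $P^i_{j,n}$ when the coordinate matters.

The influence of coordinate $i$ on the normalization is bounded by
$$w_{j,i}=\mathbf 1\{\rho_j\le\mu(x_j)\le R_j\}\,\frac{|x_{j,i}|^q}{r\mu(x_j)^q}.$$
Indeed, $\tilde w_{j,i}:=\partial\log m_j/\partial\log|x_{j,i}|$ lies in $[0,w_{j,i}]$, and $\sum_iw_{j,i}\le1$.

Put $\nu=\min\{1,q/(1+a)\}$. Since $\eta_jR_j^a/\rho_j^{1+a}\le\Lambda_j^3\delta_j$,
$$w_{j,i}\le(u_{j,i}/\rho_j^{1+a})^\nu,\qquad w_{j,i}\pi_{j,i}^\nu\le C\Lambda_j^3\delta_j^\nu. \tag{6}$$

**Lemma B.1 (Full Branches).** *The clipped map $F_j:x_j\mapsto x_{j+1}$ is a diffeomorphism from each open orthant onto $\mathbb R^r$, and*
$$\det DF_j=\Big(1-\frac a{1+a}\sum_i\tilde w_{j,i}\pi_{j,i}\Big)\prod_i(1+at_{j,i}). \tag{7}$$
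*The first factor is at least $1/2$.*

*Proof.* Fix an orthant and a target point. For each $\theta>0$, the first equation of (2) has a unique solution $x(\theta)$ in the orthant. It satisfies $d\log|x_i|/d\log\theta=t_i/(1+at_i)$.

The function $\log\theta\mapsto\log\eta_j+a\log m_j(x(\theta))$ is therefore bounded and has derivative below one. It has exactly one fixed point, which proves bijectivity. The Jacobian is $\operatorname{diag}(1+at_i)$ minus the rank-one matrix $(ax_it_i\tilde w_l/x_l)_{i,l}$. This gives (7), and (6) bounds its first factor. ∎

In particular, almost surely no coordinate ever vanishes. The next two lemmas are deterministic, and their time indices are below $K$. Put $\Gamma_{j,n}=\max_{j\le l\le l'\le n}\theta_{l'}/\theta_l$. Monotonicity of the schedule gives $\Gamma_{j,n}\le\Lambda_n^2T_n/T_j$.

**Lemma B.2 (One Coordinate).** *Let $N_{l,n}$ count the crossings in $[l,n)$. For $j\le l\le n$:*

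1. $P_{j,n}\le C\Gamma_{l,n}^2(1+a)^{-N_{l,n}}P_{j,l}$;
2. $\sum_{n\ge j}P_{j,n}\le1+C\Lambda_j^4(\pi_j+\delta_j)$;
3. $P_{j,n}\le C\Lambda_j^8\big(\delta_j+\min\{\pi_j,(n-j+1)^{-1}\}\big)$;
4. $\sum_{j=l}^n\pi_jP_{j,n}\le C\Gamma_{l,n}^2$ *and* $\sum_{j=0}^n\pi_jP_{j,n}\le\Lambda^{O(1)}$.

*Proof.* **Part 1.** By the product identity for $P$, it suffices to take $j=l$. Suppose first that $N_{l,n}=0$, and let $\hat\theta$ be the maximum of $\theta_l,\dots,\theta_n$. At each descent $k$, (3) gives $\lambda_k\le(u_{k+1}+\hat\theta)/(u_k+\hat\theta)$. Also $\pi_n\le C\hat\theta/(u_n+\hat\theta)$. Hence
$$P_{l,n}\le C\hat\theta/(u_l+\hat\theta)\le C\Gamma_{l,n}\pi_l.$$

Otherwise let $e$ be the first crossing in $[l,n)$. Then $P_{l,n}\le P_{l,e}P_{e,n}$, and the previous case bounds $P_{l,e}$. Moreover,
$$P_{e,n}=\frac{|x_n|\pi_n}{|x_e|\prod_{e\le k<n}(1+at_k)}\le C\,\frac{s_n}{s_e}(1+a)^{-N_{e,n}}.$$
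Here we used $|x_n|\pi_n\le Cs_n$ and $|x_e|(1+at_e)\ge as_e$, together with $1+at_k\ge1+a$ at the other crossings. Finally, $s_n/s_e\le\Gamma_{l,n}$.

**Parts 2 and 3.** Let $\Sigma=\sum_nP_{j,n}$. This sum telescopes along runs of descents. The initial run contributes at most $1$, and the run after a crossing $e$ contributes at most $P_{j,e}$. Thus $\Sigma\le1+2\sum_{e\text{ crossing}}P_{j,e}$.

Let $I_d=\{n:2^dT_j\le T_n<2^{d+1}T_j\}$. By part 1, the crossings in $I_0$ contribute at most $C\Lambda_j^4\pi_j$. If $n\in I_d$ with $d\ge1$, then $|I_{d-1}|\ge2^{d-2}/\delta_j$. Averaging part 1 over $l\in I_{d-1}$ gives
$$P_{j,n}\le C\Lambda_j^4\,2^{(4\kappa-1)d}\,\delta_j\Sigma\,(1+a)^{-N_{\min I_d,\,n}}.$$
Summing over crossings yields $\Sigma\le1+C\Lambda_j^4(\pi_j+\delta_j\Sigma)$. Since $C\Lambda_j^4\delta_j\le1/2$, part 2 follows.

The same display proves part 3 outside $I_0$. Inside $I_0$, use part 1 once with $l=j$ and once averaged over $l\in[j,n]$.

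**Part 4.** At a descent $j<n$ we have $\pi_jP_{j,n}\le P_{j+1,n}-P_{j,n}$. Each sum in part 4 is therefore at most $C(1+\sum_eP_{e,n})$, where $e$ runs over the crossings in its range. Part 1 gives the first bound.

For the second, split $[0,n]$ into at most $C\Lambda$ blocks on which $T_j$ at most doubles. Let $e'$ be the last crossing in the block of $e$. Parts 1 and 3 give $P_{e,n}\le P_{e,e'}P_{e',n}\le\Lambda^{O(1)}(1+a)^{-N_{e,e'}}$, and we sum over $e$ and over blocks. ∎

**Lemma B.3 (Feedback through the Normalization).** *Let $A$ be the upper triangular matrix with $A_{j,n}=\frac12\sum_iw_{j,i}P^i_{j,n}$. Its row sums are at most $3/4$, and $A_{j,n}\le\Lambda^{O(1)}\delta_j^\nu$. Both $A$ and $(\mathrm{Id}-A)^{-1}$ have $\ell^1$ operator norm at most $\Lambda^{O(1)}$.*

*Proof.* By (6) and Lemma B.2, row $j$ sums to at most $\frac12+C\Lambda_j^7\delta_j^\nu\le\frac34$, and
$$A_{j,n}\le C\Lambda^{11}\big(\delta_j+\delta_j^\nu(n-j+1)^{\nu-1}\big).$$
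Write $A=A'+A''$, where $A'$ keeps the entries with $(n-j+1)\delta_j\le\epsilon_0$, for some $\epsilon_0\le1$.

In a given column, let $d$ be the largest value of $n-j+1$ that is kept. Since $\delta_j$ is nonincreasing, all kept entries have $\delta_j\le\epsilon_0/d$. The column of $A'$ thus sums to at most $C\Lambda^{11}\epsilon_0^\nu$. Choose $\epsilon_0^{-1}=\Lambda^{O(1)}$ to make this at most $1/2$. Then $A''_{j,n}\le\Lambda^{O(1)}\delta_j$. Since $\sum_j\delta_j\le2\log T\le C\Lambda$, the bound on $A$ follows.

Triangularity and monotonicity give $A\delta\le\frac34\delta$, so $(\mathrm{Id}-A)^{-1}\delta\le4\delta$ entrywise. Also $|A''y|\le\Lambda^{O(1)}\|y\|_1\delta$ for every vector $y$. The last bound now follows from
$$(\mathrm{Id}-A)^{-1}=\big(\mathrm{Id}+(\mathrm{Id}-A)^{-1}A''\big)(\mathrm{Id}-A')^{-1}.\qquad∎$$

**Segments.** Fix $k<K$ and a coordinate $i$. Condition on all signs of $x_0,\dots,x_{k-1}$ and on the other coordinates of $x_k$. Let $\bar\theta=\bar s^{1+a}$ be the value of $\theta_k$ at $x_{k,i}=0$, and put $z=x_{k,i}/\bar s$. With these data fixed, we call $\{|z|\le2\}$ a *segment*.

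Integrating the first bound in (6) shows that, whenever $u_{k,i}\le4\eta_kR_k^a$,
$$|\theta_k/\bar\theta-1|\le\epsilon_k:=C\Lambda_k^3\delta_k^\nu=o(1). \tag{8}$$
This covers every segment and every crossing. In particular, every crossing lies on a segment, and $t_{k,i}\ge1/C$ on segments.

By Lemma B.1, the past orbit is a smooth function of $z$. Let $\varpi_0$ be the density of $x_0$. The conditional probability density of $z$ on the segment is
$$\varpi(z)\propto\varpi_0(x_0)\prod_{j<k}(\det DF_j)^{-1}.$$

**Lemma B.4 (Distortion).** *On every segment, $\log\varpi$ and $\log M_k$ are $\Lambda^{O(1)}$-Lipschitz, and $\varpi\le\Lambda^{O(1)}$. For $j<k$, $|\partial_z\log m_j|\le\Lambda^{O(1)}\delta_j^\nu$. For $k\ge1$,*
$$|\partial_z\log\varpi|\le C\Gamma_{k-1,k}\Big[P^i_{0,k-1}+\sum_{j<k}\big(\pi_{j,i}+\Lambda^{O(1)}w_{j,i}\big)P^i_{j,k-1}\Big]. \tag{9}$$

*Proof.* The case $k=0$ is immediate. For $j<k$, put $\xi_{j,l}=\partial_z\log|x_{j,l}|$ and $v_j=\sum_lw_{j,l}|\xi_{j,l}|$. Then $|\partial_z\log m_j|\le v_j$ and $|\partial_z\log s_j|\le v_j/2$. Differentiating (2) gives
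$$\xi_{j,l}=\frac{\partial_zx_{j+1,l}}{x_{j,l}(1+at_{j,l})}+\pi_{j,l}\,\partial_z\log s_j.$$
For $j<k-1$, the first term is $\lambda_{j,l}\xi_{j+1,l}$. For $j=k-1$, it vanishes unless $l=i$. In that case $|x_{k-1,i}|\le2\bar s+s_{k-1}$, so its modulus is
$$\pi_{k-1,i}\,\frac{\bar s|x_{k-1,i}|^a}{(1+a)\theta_{k-1}}\le\beta\pi_{k-1,i},\qquad\beta=C\Gamma_{k-1,k}\le\Lambda^{O(1)}.$$
Unrolling the recursion,
$$|\xi_{j,l}|\le\mathbf 1_{l=i}\,\beta P^i_{j,k-1}+\tfrac12\sum_{n=j}^{k-1}P^l_{j,n}v_n. \tag{10}$$
Thus $v\le y+Av$, where $y_j=\beta w_{j,i}P^i_{j,k-1}\le2\beta A_{j,k-1}$. Lemma B.3, with horizon $k$, gives
$$\|v\|_1\le\Lambda^{O(1)}\|y\|_1\le\Lambda^{O(1)},\qquad v_j\le4\max_{n\ge j}y_n\le\Lambda^{O(1)}\delta_j^\nu.$$
This proves the claims about $m_j$ and $M_k$.

The $z$-derivatives of $\log(1+at_{j,l})$ and of $\pi_{j,l}$ are at most $C\pi_{j,l}(|\xi_{j,l}|+v_j)$ in modulus. That of $\tilde w_{j,l}$ is at most $Cw_{j,l}(|\xi_{j,l}|+v_j)$. Hence (7) gives
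$$|\partial_z\log\det DF_j|\le C\Big(v_j+\sum_l\pi_{j,l}|\xi_{j,l}|\Big).$$
For a product Cauchy density, $|\partial_z\log\varpi_0(x_0)|\le C\sum_l|\xi_{0,l}|$.

Sum these bounds and insert (10). By Lemma B.2(3,4), the terms involving $v$ total at most $\Lambda^{O(1)}\|v\|_1\le\Lambda^{O(1)}\|y\|_1$. This proves (9), whose right side is $\Lambda^{O(1)}$. A probability density on $[-2,2]$ with such a logarithmic derivative is bounded by $\Lambda^{O(1)}$. ∎

## Appendix C: Proofs of the Three Estimates

On a segment, the jump is exactly
$$J=\bar\theta|z|^{-1/\alpha}\big(\theta_k/\bar\theta-|z|^{1+a}\big)_+^{1+a}. \tag{11}$$

### C.1 Proof of Proposition 3.1

Define
$$Z=\sum_{k<K}\mathbb E\big[\varpi(0)\bar\theta^\alpha;\ |z|\le2\big].$$
We have $\bar\theta\le\omega\Theta$, so $\bar\theta/\ell\le\omega^{1/2}$. By (8) and (11), the set $\{J\ge\ell\}$ lies between two intervals of the form $|z|\le(1+o(1))(\bar\theta/\ell)^\alpha$. On these intervals, Lemma B.4 gives $\varpi=(1+o(1))\varpi(0)$. Summing over $k$ proves the formula. By (4), $\mathcal N(2\Theta)\le1$, which bounds $Z$. ∎

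### C.2 Proof of Proposition 3.2

Constants in this proof may depend on $b$. Call $\sum_{k\in E}\eta_k$ the *cost* of a set $E$ of times.

**Step 1: the crossings have expected cost at most $CT\Lambda^{-b}$.** Put $n_0=\lceil\Lambda^{b+1}\rceil$. We successively discard three classes of crossings $k$.

*Early crossings.* Those with $\tau_k\le T\Lambda^{-b}$ cost at most $T\Lambda^{-b}+h$. All others have $k>n_0$. On $I=[k-n_0,k]$ they satisfy $T_j\ge T\Lambda^{-b}/2$ and $\delta_j\le2\Lambda^b\omega$, and each window endpoint varies by a factor of at most $2$.

*Isolated crossings.* Among any $n_0$ consecutive times, at most $\Lambda+1$ crossings have $N_{k-n_0,k}<\Lambda$. By monotonicity of the schedule, these cost at most $(\Lambda+1)(h+T/n_0)$.

*Crossings after a change of scale.* Suppose $m_{l'}\ge16m_l$ for some $l<l'$ in $I$. Comparing with the projection onto the window gives $\mu(x_{l'})\ge2\max\{\mu(x_l),\rho_{l'}\}$. Heights increase only through jumps, so some coordinate made a jump of at least $(T\Lambda^{-b-1})^{1+a}/C$ during $I$. By (4), there are at most $C\Lambda^{2b+3}$ such jumps in total. This class therefore costs at most $C\Lambda^{2b+3}n_0h$.

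Each of these three costs is at most $CT\Lambda^{-b}$.

Now take a remaining crossing $k$, and put $l=k-n_0$. By Lemma B.4 and (8), each $m_j$ with $j\in I$ varies by a factor $1+o(1)$ along its segment. So $\Gamma_{l,k}\le32$ on the whole segment. The past signs are fixed, so also $N_{l,k-1}\ge\Lambda-1$ on the whole segment.

We bound the right side of (9). For $j\le l$, Lemma B.2(1) gives $P_{j,k-1}\le C(1+a)^{-\Lambda}P_{j,l}$. By Lemmas B.2 and B.3, these terms total at most $\Lambda^{O(1)}(1+a)^{-\Lambda}\le C$. By the same lemmas, the terms with $j>l$ total at most $C+n_0\Lambda^{O(1)}(\Lambda^b\omega)^\nu\le C$.

Thus $|\partial_z\log\varpi|\le C$, and so $\varpi(0)\ge1/C$. It follows that
$$\mathbb E\sum_{k\text{ remaining}}\bar\theta^\alpha\le CZ\le C\Theta^\alpha.$$
For these $k$ we have $(\bar\theta/\Theta)^\alpha\ge\Lambda^{-b-2}\omega^{\alpha-1}\eta_k/(CT)$. Their expected cost is therefore at most $CT\Lambda^{b+2}\omega^{1-\alpha}\le CT\Lambda^{-b}$.

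**Step 2: all times.** Times with $t_k<\Lambda^{-b}$ contribute at most $T\Lambda^{-b}$ to the required sum. Put $n_1=\lceil2\Lambda^{b+2}\rceil$. The last $n_1$ times cost at most $n_1h$. Times with $\eta_{k+n_1}<\eta_k/2$ cost at most $2\sum_k(\eta_k-\eta_{k+n_1})\le2n_1h$.

At any other time, $u_k\le\Lambda^b\theta_k$, and $\theta_j\ge\theta_k/(2\Lambda^2)$ on $[k,k+n_1]$. By (3), this interval contains a crossing $e$, and $\eta_e\ge\eta_k/2$. These times thus cost at most $2(n_1+1)$ times as much as the crossings. Step 1, with $2b+2$ in place of $b$, completes the proof. ∎

### C.3 Proof of Proposition 3.3

Note that $\eta_kR_k^a/H\le\Lambda^3\eta_k/T$ and $\Theta/H\le2\Lambda^3$.

**Single jumps.** Let $\phi$ be a function determined by the segment, with $\phi(0)=0$, $|\phi|\le C$ and Lipschitz constant $C/H$. We claim that
$$\mathbb E[M_k\phi(J)\mid\text{segment}]=2\alpha\,(M_k\varpi)(0)\,\bar\theta^\alpha\int_0^\infty\phi(\ell)\ell^{-1-\alpha}\,d\ell+\mathrm{err}_k, \tag{12}$$
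where $\sum_k\mathbb E[|\mathrm{err}_k|;\,|z|\le2]\le C/\Lambda$.

The left side is $\int_{-2}^2M_k\varpi\,\phi(J)\,dz$. We make three replacements.

First, replace $M_k\varpi$ by its value at zero. This function is $\Lambda^{O(1)}$-Lipschitz, and $|z|^{1-1/\alpha}$ is integrable near zero because $\alpha>1/2$. The error is at most $\Lambda^{O(1)}\bar\theta/H$.

Second, replace $J$ by $J^0=\bar\theta|z|^{-1/\alpha}$. By (11), $|J-J^0|\le CJ^0(|z|+\epsilon_k)$. Since $\int_{\mathbb R}\min(1,y|z|^{-1/\alpha})\,dz=Cy^\alpha$, the error is at most $C\varpi(0)\big(\bar\theta/H+(\epsilon_k\bar\theta/H)^\alpha\big)$.

Third, extend the integral to $\mathbb R$. As $\alpha<1$, the error is at most $C\varpi(0)\bar\theta/H$. The substitution $\ell=J^0$ now gives the main term.

The errors of size $\Lambda^{O(1)}\bar\theta/H$ have expected sum at most $C/\Lambda$. This follows from Proposition 3.2 with $b$ large, since $t_k\ge1/C$ on segments.

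For the errors involving $\epsilon_k$, let $K'$ be the first index with $T_{K'}\ge\omega^{1/2}T$. Before $K'$, use $\epsilon_k\le1$ and the bound on $Z$ for horizon $K'$. From $K'$ on, $\epsilon_k\le C\Lambda^3\omega^{\nu/2}$. The expected total is at most
$$C(\Theta/H)^\alpha\big(\omega^{\alpha/2}+(\Lambda^3\omega^{\nu/2})^\alpha\big)\le C/\Lambda.$$
This proves (12).

**Simultaneous jumps.** Put $Y_i=\min(1,J_{k,i}/H)$. Then
$$Y_i\le Y_i^*:=\min\{1,\ (\eta_kR_k^a)^{1+a}|x_{k,i}|^{-1/\alpha}/H\},$$
and $Y_i^*$ is a function of $x_{k,i}$ alone.

Given the past signs and the other coordinates, $Y_i^*$ has mean at most $\Lambda^{O(1)}(\eta_k/T)^\alpha$. On the segment this follows from $\varpi\le\Lambda^{O(1)}$, and off it from $Y_i^*\le\Lambda^{O(1)}\eta_k/T$. Applying this twice gives, for $i\ne l$,
$$\sum_k\mathbb E\,Y_iY_l\le\Lambda^{O(1)}\sum_k(\eta_k/T)^{2\alpha}\le\Lambda^{O(1)}\omega^{2\alpha-1}\le C/\Lambda. \tag{13}$$

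**Expansion.** Let $u^i$ be $u_k$ with entry $i$ set to zero, and let $\phi_i(\ell)=W_k(u^i+\ell\mathbf e_i)-W_k(u^i)$. The bracket in the proposition equals
$$\sum_i\phi_i(J_{k,i})+O\Big(\frac{\theta_k}H\sum_i\min(1,t_{k,i})+\frac{\theta_k^2}{H^2}+\sum_{i\ne l}Y_iY_l\Big).$$
If no coordinate crosses, this is Taylor's formula with $u_{k+1,i}-u_{k,i}=-(1+a)\theta_k+O(\theta_kt_{k,i})$. If some coordinate crosses, the first error term absorbs the drift term and all displacements of size $O(\theta_k)$. The mixed second differences of $W_k$ between two jumps are $O(Y_iY_l)$.

By (5) and (12), the terms $\phi_i$ contribute at most $C/\Lambda$. So do the error terms, by Proposition 3.2, the bound $\sum_k\theta_k^2/H^2\le\Lambda^6\omega$, and (13). ∎

## Appendix D: Proofs of the Main Results

### D.1 The Test Function

Let $\alpha<1$ and $\gamma=r(1-\alpha)-1$. Then $\gamma>0$ exactly when $a(1+a)>r/(r-1)$.

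We smooth $y^{\alpha-1}$, the classical potential density of a stable subordinator. Take a smooth probability density $\zeta$ supported in $[1,2]$, and set
$$\psi(v)=\int_{y>v}\zeta(y)(y-v)^{\alpha-1}\,dy.$$
The function $\psi$ is smooth, vanishes on $[2,\infty)$, and is at least $1/2$ on $[0,1]$. It and its first two derivatives are $O((1+|v|)^{\alpha-1})$. For $y>0$ we have $\psi(-y)\le y^{\alpha-1}$, and the ratio tends to one as $y\to\infty$.

Direct integration gives
$$\int_\epsilon^1(1-\ell)^{\alpha-1}\ell^{-1-\alpha}\,d\ell-\int_\epsilon^\infty\ell^{-1-\alpha}\,d\ell=\frac{(1-\epsilon)^\alpha-1}{\alpha\epsilon^\alpha}\longrightarrow0\quad(\epsilon\to0).$$
By scaling and Fubini's theorem, $\int_0^\infty(\psi(v+\ell)-\psi(v))\ell^{-1-\alpha}\,d\ell=0$ for all $v\le0$.

Let $g(S)=g_0(S/S_*)$, where $S_*\ge H$ and $g_0$ is a fixed smooth monotone function with values in $[0,1]$, constant on each side of $[1/2,1]$. Define
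$$\Psi(u)=\prod_i\psi(u_i/H),\qquad W(S,u)=\frac1H\int_0^\infty g(S+y)\Psi(u-y\mathbf 1)\,dy.$$
We use $W$ when $\gamma>0$, or when $g$ vanishes beyond $S_*$ and both $S_*$ and $H$ are fixed. In both cases, Hölder's inequality bounds the derivatives of $W$ of order $d\le2$ by $CH^{-d}$. Each $W(S,\cdot)$ satisfies (5), and integration by parts gives
$$\partial W=g(S)\Psi(u)/H+\partial_SW.$$

Put $S_k=(1+a)\sum_{j<k}\eta_j\rho_j^a$. Apply Proposition 3.3 to $W(S_{k+1},\cdot)$, and expand $W(S_k,u_k)$ around $S_{k+1}$. The second-order errors sum to at most $C\Lambda^6\omega$. We obtain
$$\begin{aligned}&\sum_{k<K}\mathbb E\,M_k\big[W(S_{k+1},u_{k+1})-W(S_k,u_k)\big]\\&\quad=-(1+a)\sum_{k<K}\mathbb E\,M_k\Big[\frac{\theta_k}Hg(S_{k+1})\Psi(u_k)+(\theta_k-\eta_k\rho_k^a)\,\partial_SW(S_{k+1},u_k)\Big]+O(1/\Lambda).\end{aligned} \tag{14}$$
Here $\theta_k-\eta_k\rho_k^a\ge0$, and $\partial_SW$ has the sign of $g'$.

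We also use the following fact. While the clip is inactive, the largest coordinate moves by at most $\eta_k$, so
$$\|x_{k+1}\|_\infty\ge\|x_k\|_\infty-\eta_k. \tag{15}$$

### D.2 Proof of Theorem 2.1

We may assume $\sum_k\eta_k=\infty$. Indeed, any finite part of a schedule extends to such a schedule, and our bounds are uniform.

Use the moving window. Let $k_*$ be the first time that $\mu(x_k)\notin[2\rho_k,R_k/2]$. Fix $n\ge1$, and let $K$ be the first index with $T_K\ge2^n$. We show that
$$\mathbb P(2^{n-1}\le T_{k_*}<2^n)\le C\Lambda^{-\gamma_0},\qquad\gamma_0=\tfrac12\min(1,\gamma). \tag{16}$$

**Exit upwards.** Here $\|x_{k_*}\|_\infty\ge T\Lambda/C$. The probability that $x_0$ is already this large is at most $C/\Lambda$. Otherwise some jump is at least $(T\Lambda/C)^{1+a}$. By Proposition 3.1, this has probability at most $C\Lambda^{-\alpha}$.

**Early exit downwards.** A downward exit has $\|x_{k_*}\|_\infty\le2r^{1/q}\rho_K$. Suppose $\tau_{k_*}\le T\Lambda^{-1/2}$. This forces $n=1$, and (15) then gives $\|x_0\|_\infty\le C\Lambda^{-1/2}$. The probability is at most $C\Lambda^{-1/2}$.

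**Later exit downwards.** Suppose instead that $\tau_{k_*}>T\Lambda^{-1/2}=\Lambda^{1/2}\rho_K$. Set $H=(3r^{1/q}\rho_K)^{1+a}$, and consider the times $j<k_*$ with $\tau_j\ge\tau_{k_*}-\rho_K$.

By (15), all heights at these times are at most $H$, so $\Psi(u_j)\ge2^{-r}$. Their learning rates sum to at least $\rho_K/2$, and $T_j\ge T/4$. Hence their values of $\theta_j$ sum to at least $H/C$. Keeping only the terms with $\tau_l\ge\tau_j/2$ in $S_j$ also gives
$$S_j\ge(\tau_j/2-h)(\rho_K/8)^a\ge\Lambda^{1/2}H/C=:S_*.$$

Apply (14) with $M_k=1$ and with $g$ increasing from $0$ on $[0,S_*/2]$ to $1$ on $[S_*,\infty)$. The left side is at least $-\mathbb EW(0,u_0)$, and both terms in the bracket on the right are nonnegative. The probability of this exit is therefore at most $C\,\mathbb EW(0,u_0)+C/\Lambda$.

Each initial height has density at most $C/u$. Splitting according to whether $|u_{0,i}-y|\ge y/2$ gives $\mathbb E\psi((u_{0,i}-y)/H)\le C(y/H)^{\alpha-1}$. By independence of the initial coordinates,
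$$\mathbb EW(0,u_0)\le\frac CH\int_{S_*/2}^\infty(y/H)^{-1-\gamma}\,dy\le C\Lambda^{-\gamma/2}.$$

This proves (16). Since $\Lambda\ge(2^n/h)^\kappa$, summing over $n$ gives $\mathbb P(k_*<\infty)\le Ch^{\kappa\gamma_0}$. When $k_*=\infty$, the true orbit satisfies $T_k/\Lambda_k\le\|X_k\|_\infty\le r^{1/q}T_k\Lambda_k$ for all $k$. Running the argument with a $\kappa$ smaller than the one in the statement absorbs the constant. ∎

### D.3 Proof of Theorem 2.3

**(a)** Here $\alpha\ge1$. Fix a large $L$, and use the fixed window $\rho=r^{-1/q}\varepsilon/2$, $R=2L$. Let $K$ be the first index with $\tau_K\ge r^{a/q}L$. By Proposition 3.1 and (4), each coordinate satisfies
$$Z\int_{\omega^{1/2}\Theta}^{\Theta}\ell^{-\alpha}\,d\ell\le\int_0^\Theta\mathcal N(\ell)\,d\ell=\mathbb E\sum_k\min(J_k,\Theta)\le2\Theta.$$
The first integral diverges as $h\to0$, so $Z\to0$. Hence, with probability tending to one, every crossing before $K$ lands within $\varepsilon/2$ of zero.

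While $\varepsilon<\|x_k\|_\infty\le L$, the clip is inactive, and each descending coordinate loses at least $r^{-a/q}\eta_k$ in modulus. Since $a/q=(2c-1)/(2-2c)$, the claimed inequality follows by induction on the event $\|x_0\|_\infty\le L$. It forces the orbit to reach accuracy $\varepsilon$ by time $K$. Finally, let $L\to\infty$.

**(b)** Here $\alpha<1$. Use the fixed window $\rho=r^{-1/q}/2$, $R=8L$, and let $K$ be the first index with $\tau_K\ge1$. Let
$$E_0=\{u_{0,1}\le\rho^a/4,\ \ 3\le\|x_0\|_\infty\le4\}.$$
A narrow Cauchy law centred at $(0,\dots,0,7/2)$ makes $\mathbb P(E_0)$ as close to one as we wish.

On $E_0$, (3) and $u_{K,1}\ge0$ give, for the first coordinate,
$$\sum_k\min(J_k,1)\ge\tfrac34\rho^a-\sum_{k\text{ crossing}}\theta_k.$$
The last sum has expectation $o(1)$ by Proposition 3.2. By (12), with $H=1$ and $M_k=1$, the left side has expectation $2Z/(1-\alpha)+o(1)$. Thus $Z\ge(1-\alpha)\rho^a/8$ for small $h$, provided $\mathbb P(E_0)\ge1/2$.

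Fix $\ell>\max\{6R^a,(4L)^{1+a}\}$. Then $\ell>\Theta$, so by (4) the first coordinate has at most one jump of size at least $\ell$. The probability of such a jump is therefore
$$\mathcal N(\ell)\ge p_*:=(1-\alpha)\rho^a\ell^{-\alpha}/8.$$
This bound does not depend on the Cauchy scale, so we may arrange that $\mathbb P(E_0^c)<p_*/2$.

Suppose that $E_0$ holds and the jump occurs. By (15), the lower clip cannot be the first to activate. So either the true orbit makes this jump, or it has already reached $\mu>R/2=4L$. In both cases $\|x_k\|_\infty\ge L\|x_0\|_\infty$ for some $k\le K$. ∎

### D.4 Proof of Theorem 2.2

For $\alpha\ge1$, this follows from Theorem 2.3(a). Assume $\alpha<1$ and $\gamma\le0$.

Use a fixed window with $8r^{1/q}\rho=\varepsilon$, the weights $M_k=\prod_{j<k}\min(1,m_j/(8\rho))$, and $H=(4\rho)^{1+a}/2$. Let $g$ decrease from $1$ on $[0,S_*/2]$ to $0$ on $[S_*,\infty)$. Let $K$ be the first index with $S_K\ge S_*$. Then $W(S_K,\cdot)=0$, and $T$ is bounded independently of $h\le1$ and $R$.

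If $\Psi(u_k)>0$, then $m_k\le4\rho$, so $M_{k+1}\le M_k/2$. Hence $\sum_kM_k\theta_k\Psi(u_k)\le Ch$. Since $\partial_SW\le0$, the right side of (14) is at least $-o(1)$. Summing the left side by parts gives
$$\mathbb EW(0,u_0)-o(1)\le\sum_{k<K}\mathbb E\,(M_k-M_{k+1})W(S_{k+1},u_{k+1})\le\mathbb P(M_K<1)\,\sup W. \tag{17}$$

Put $Q=\int_1^\infty g(Hy)y^{-1-\gamma}\,dy$. Because $\gamma\le0$, we have $Q\to\infty$ as $S_*\to\infty$. Hölder's inequality and monotonicity of $g$ give
$$\sup W\le\sup_{v\ge0}\frac1H\int_0^\infty g(y)\,\psi\big((v-y)/H\big)^r\,dy\le3\|\psi\|_\infty^r+Q.$$
For each fixed $u$, the asymptotics of $\psi$ give $W(0,u)/Q\to1$. By Fatou's lemma, $\mathbb EW(0,u_0)/\sup W\to1$.

Now choose the parameters in order. First take $S_*$ so large that this ratio is close to one. Next take $R$ large. By Proposition 3.1, for small $h$ the probability that $\mu$ exceeds $R/2$ by time $K$ is at most
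$$\mathbb P(\|x_0\|_\infty>R/2)+3r(16T/R)^\alpha,$$
which is then small. Finally take $h$ small.

By (17), with probability as close to one as we wish, some $k<K$ has $\mu(x_k)<8\rho$ and the upper clip never activates. At the first such $k$, the clipped and true orbits agree, and $\|X_k\|_\infty\le\varepsilon$. ∎

### D.5 Proof of Corollary 2.5

For $c>1/2$, the stated $p$ gives $a\in[0.9,1)$. Then $a(1+a)\ge1.71>3/2\ge r/(r-1)$, so Theorem 2.1 applies.

For $c\le1/2$, and for any spectrum in a fixed compact subset of $(0,\infty)$, the direction satisfies $\|D\|_F\le C$ and $\langle G,D\rangle\ge\|G\|_F/C$. Smoothness gives
$$f(X_{k+1})\le f(X_k)-\eta_k\|\nabla f(X_k)\|_F/C+C\eta_k^2.$$
Fix $\varepsilon>0$. By convexity and bounded sublevel sets, $\|\nabla f\|_F$ is bounded away from zero on $\{f\ge\min f+\varepsilon\}$. For large $k$, the loss thus falls by a fixed multiple of $\eta_k$ on this set, and rises by at most $C\eta_k^2$ elsewhere. Since $\eta_k\to0$ and $\sum_k\eta_k=\infty$, it follows that $\limsup_kf(X_k)\le\min f+\varepsilon$. ∎
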